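# On the local sphericity of sample principal components with Gaussian Hilbertian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Explanations of the predictive power of principal components usually assume that the regression vector is random and spherical, which is impossible in infinite dimensions. We show that, for a Gaussian predictor, sampling creates this symmetry locally. Take any covariance operator, any fixed regression vector and any sample size $n$, and divide the sample eigenvectors into blocks of fixed size. The coefficients of the regression vector in a block have a nearly uniform direction, except in a number of blocks of order $\sqrt n$ times a logarithmic measure of the spread of the spectrum. This order is sharp. Under polynomial eigenvalue decay, Cauchy and arctangent laws therefore hold at most ranks of larger order than $\sqrt n$. We then treat the conditional independence model with a Gaussian predictor, finitely many indices and a fixed unknown link of finite relative entropy. For bounded losses, one Bayesian principal components regression asymptotically matches every rule that uses the predictors only through inner products and has a fixed fraction fewer responses. This holds uniformly over problems whose condition number is $\exp(o(\sqrt n))$.

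**Keywords** conditional independence · Hilbertian random variables · principal components regression · spherical distributions · sample eigenvectors

## 1 Introduction

Principal components are extracted without looking at the response, so their success in regression calls for an explanation. Cox (1968) saw no logical reason for it, and Cook (2007) recounts the ensuing debate. Li (2007) proposed to explain it by letting nature choose the regression at random. Artemiou and Li (2009, 2013) and Ni (2011) turned this proposal into theorems, and Jones and Artemiou (2020) took it to Hilbert spaces.

Two difficulties remain. The symmetry is postulated, and in infinite dimensions a spherical regression vector does not exist. Also, the theorems concern population components, whereas a regression is fitted on sample components.

This paper shows that the second difficulty goes a long way towards resolving the first. Let the predictor be Gaussian, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and sample eigenvectors $\hat\phi_i$, and let $g$ be a *fixed* vector with $\langle g,X\rangle\neq0$. Take disjoint blocks $B$ of $d\ge3$ consecutive ranks between $k$ and $k'\le n/2$. We prove (Theorem 2 and Corollary 1) that

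$$\sum_B \mathrm{TV}\Big(\text{direction of }(\langle g,\hat\phi_i\rangle)_{i\in B},\ \text{uniform}\Big)\le C\sqrt{dn}\,\Big(1+\log\frac{\lambda_k}{\lambda_{k'}}\Big).$$

The constant is absolute, and nothing is assumed about dimension, eigengaps or the position of $g$. For fixed $d$ the order cannot be improved (Theorem 3).

The result also answers a practical question: what is lost by *pretending* that nature is spherical within each block of sample components? Theorem 4 and Corollary 2 show that, for bounded losses, asymptotically nothing is lost against any rule based on inner products that has a fixed fraction fewer responses. This holds for Gaussian predictors under the conditional independence model with an unknown link, subject to a finite entropy condition on the link and a weak bound on a condition number. The competing rule may be designed with knowledge of the true model.

Section 2 reviews earlier work. Section 3 gives two lemmas and then the main results, and Section 4 discusses them. Appendix A collects definitions and standard facts, and Appendix B contains the proofs.

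*Remark 1* Throughout, $\mathcal H$ is a separable real Hilbert space of any dimension and $\Gamma$ is the covariance operator of $X$. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant that may change from line to line, and $C_r$ may also depend on $r$.

## 2 Review of previous results

Let $\phi_i$ be the eigenvectors of $\Gamma$. The earlier theory rests on the following symmetry.

**Assumption 1** *The vector $g$ is random and independent of $X$, and $(\langle g,\phi_1\rangle,\dots,\langle g,\phi_k\rangle)$ is spherical for every $k$.*

The next result is due to Ni (2011) for the linear model and to Artemiou and Li (2013) in general.

**Theorem 1** *Suppose:*

1. *$\mathcal H$ has finite dimension and Assumption 1 holds;*
2. *given $g$, we have $Y\perp\!\!\!\perp X\mid\langle g,X\rangle$, and $\mathbb E(X\mid\langle g,X\rangle)$ is linear;*
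3. *given $g$, the variance of $Y$ is finite and its covariance with $\langle g,X\rangle$ is nonzero.*

*Let $\rho_i=\mathrm{Corr}^2(Y,\langle\phi_i,X\rangle\mid g)$. Then for $i<j$ with $\lambda_j>0$,*
$$\mathbb P(\rho_i>\rho_j)=\frac2\pi\arctan\sqrt{\lambda_i/\lambda_j}.$$

The proof uses the fact that ratios of coordinates of a spherical vector are standard Cauchy (Arnold and Brockett, 1992). Jones and Artemiou (2020) state the Hilbertian analogue and also study elliptical $g$. In infinite dimensions, however, Assumption 1 forces $g=0$, because the coefficients are identically distributed and tend to zero.

For sample eigenvectors, Anderson (1963) obtained uniform limits at exactly repeated population eigenvalues. North et al. (1982) gave the rule of thumb that eigenvectors mix when relative eigengaps fall below $n^{-1/2}$. Invariance under rotations of neighbouring eigenvectors is used as a hypothesis in physics (Foini and Kurchan, 2019).

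Gaussian limits for eigenvector projections are known for Wigner and white covariance matrices (Bourgade and Yau, 2017), spiked covariances (Bloemendal et al., 2016) and deformed Wigner matrices (Benigni, 2020). Unlike ours, those results treat individual ranks and non-Gaussian entries. For general covariances, Ledoit and Péché (2011), Stark et al. (2026) and Cheng (2026) study averaged overlaps and spectral laws. We know of no earlier total variation result for an arbitrary covariance operator.

Recent optimality results for this kind of regression concern spectral filters in the linear model. Kim et al. (2026) show that tuned principal components regression dominates monotone filters up to constants. Lecoiu et al. (2026) and Lu et al. (2026) construct optimal filters. Dicker (2012) studies equivariant estimators in the linear model, and Barbier et al. (2019) find optimal errors for nonlinear links under an isotropic design and a known prior. Theorem 4 allows the covariance, the indices and the link all to be unknown.

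## 3 Main Results

Let $(X,U)$ be centred and jointly Gaussian in $\mathcal H\times\mathbb R^r$, and take $n\ge\max(3,r)$ independent copies. Let $\mathbf U$ be the $n\times r$ matrix of copies of $U$.

The Gram matrix $W=(\langle X_a,X_b\rangle)$ has eigenvalues $l_1\ge\dots\ge l_n$ and orthonormal eigenvectors $V=(v_1,\dots,v_n)$. We choose their signs, and the basis of any kernel, uniformly at random, and write $\mathcal W=\sigma(l,V)$. When $l_i>0$, the sample eigenvector is $\hat\phi_i=l_i^{-1/2}\sum_a v_{ia}X_a$ and $v_i$ is its normalised vector of scores.

Our object of study is $\theta=V^T\mathbf U$, with rows $\theta_i$. Two cases are worth keeping in mind.

- If $U=\langle g,X\rangle$, then $\theta_i=\sqrt{l_i}\,\langle g,\hat\phi_i\rangle$.
- If $U$ is the response in a Gaussian linear model, then $\theta_i/\|\mathbf U\|$ is its uncentred sample correlation with the $i$th component.

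Many small population eigenvalues add a nearly constant amount to every $l_i$, which we first remove. Fix large absolute constants $C_0$ and then $C_1$. If $\operatorname{rank}\Gamma\le C_0n$, put $\tau=c=0$. Otherwise define $\tau>0$ and $c\ge0$ by
$$\sum_j\min(1,\lambda_j^2/\tau^2)=C_0n,\qquad c=\Big(\sum_j\min(\lambda_j,\tau)-C_1n\tau\Big)_+ .$$
Put $t_i=l_i-c$ and $\lambda_i^+=\max(\lambda_i,\tau)$. When $\lambda_i>0$, put $\psi_i=\theta_i/\sqrt{|t_i|}$. For $k<k'\le n$ with $\lambda_{k'}>0$, let
$$\Lambda(k,k')=1+\log\frac{\lambda_k^+}{\lambda_{k'}^+}+\log\frac{n}{n-k'+1}.$$
Replacing $\lambda^+$ by $\lambda$ can only increase $\Lambda$.

**Lemma 1** *For each $g\in\mathcal H$ there is an event $\mathcal G$ of probability at least $1-Ce^{-n/C}$ with the following properties.*

1. *On $\mathcal G$, $t_i\le Cn\lambda_i^+$ for all $i$, and $t_i>0$ whenever $\lambda_i>0$.*
2. *$\mathbb E\big[1_{\mathcal G}\{1+\log(t_k/t_{k'})\}^2\big]\le C\Lambda(k,k')^2$.*
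3. *On $\mathcal G$, $\big(\sum_aw_a\langle g,X_a\rangle\big)^2\le C\|g\|^2\,w^T(W-cI)w$ for all $w\in\mathbb R^n$.*

Let $R_{ij}=\psi_j\cdot\nabla_{\psi_i}-\psi_i\cdot\nabla_{\psi_j}$ be the generator of rotations of rows $i$ and $j$ of $\psi$. The next lemma is the main step. It bounds the Fisher information of these rotations by increments of a single sequence, so that the bounds telescope.

**Lemma 2** *Let $\Gamma$ have finite rank. There are $\mathcal W$-measurable variables $\omega\ge1$ and $s_1,\dots,s_n$, with $\mathbb E\omega\le C$ and $|s_i|\le\omega$, for which the following holds. Put $h_i=s_i-\omega\log t_i$. For $i<j$, on $\{t_j>0\}$, there is a variable $\zeta_{ij}$ such that*
$$\mathbb E\{R_{ij}f(\theta)\mid\mathcal W\}=\mathbb E\{f(\theta)\zeta_{ij}\mid\mathcal W\}$$
*for all smooth compactly supported $f$, and*
$$\mathbb E(\zeta_{ij}^2\mid\mathcal W)\le n\sinh\{\log(t_i/t_j)\}\,(h_j-h_i).$$
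*In particular $h_i\le h_j$.*

A *block* is a set $B$ of consecutive ranks, and $\psi_B$ is the matrix with rows $\psi_i$, $i\in B$. Obtain $\theta^B$ from $\theta$ by replacing $\psi_B$ with $O\psi_B$, where $O$ is an independent Haar orthogonal matrix. Define
$$\varepsilon(B)=\mathrm{TV}\{(l,\theta),(l,\theta^B)\}.$$
This measures how far $\psi_B$ is from spherical, given all sample eigenvalues and all other rows of $\theta$.

**Theorem 2** *Suppose:*

1. *$(X,U)$ is centred and jointly Gaussian in $\mathcal H\times\mathbb R^r$, with $r\le n$;*
2. *$k<k'\le n$ and $\lambda_{k'}>0$;*
3. *$\mathcal B$ is a family of disjoint blocks of size $d\ge3$ inside $\{k,\dots,k'\}$.*

*Then*
$$\sum_{B\in\mathcal B}\varepsilon(B)\le C\sqrt{dn}\,\Lambda(k,k').$$

For example, let $\lambda_j\asymp j^{-\alpha}$ and $k\le n/4$. The average of $\varepsilon(B)$ over consecutive blocks between ranks $k$ and $2k$ is then $O(d^{3/2}\sqrt n/k)$. If instead $\dim\mathcal H\le n$, we may take $U=X$, which gives $\psi_i=\hat\phi_i$. In that case the theorem compares the eigenvectors in a block with a uniformly random basis of their own span.

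**Corollary 1** *In Theorem 2, let $r=1$ and $\mathrm{Var}(U)>0$. Let either $\xi_i=\theta_i$ for all $i$, or $\xi_i=\theta_i/\sqrt{l_i}$ for all $i$. There are numbers $e_B$, with $\sum_{B\in\mathcal B}e_B\le C\sqrt{dn}\,\Lambda(k,k')$, such that:*

1. *$\xi_B/\|\xi_B\|$ is within $e_B$ of uniform in total variation. Hence $\xi_i/\xi_j$ is within $e_B$ of standard Cauchy for distinct $i,j\in B$, and the ordering of $(\xi_i^2)_{i\in B}$ is within $e_B$ of uniform.*
2. *If $i\in B$ and $j\in B'\ne B$, then*
$$\Big|\mathbb P(\xi_i^2>\xi_j^2)-\frac2\pi\,\mathbb E\arctan\frac{\|\xi_B\|}{\|\xi_{B'}\|}\Big|\le C\Big(e_B+e_{B'}+\frac1d\Big).$$

The corollary also applies to *any* square-integrable response $Y$ with $a=\mathbb E(YX)\ne0$. Indeed, on a new observation the covariance between $Y$ and the $i$th sample component is $\langle a,\hat\phi_i\rangle$, so we may take $U=\langle a,X\rangle$. Thus an arctangent law survives when nothing about nature is random, with local signal strengths in place of the eigenvalues of Theorem 1.

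**Theorem 3** *Fix $d\ge3$. There is $c_d>0$ such that the following holds for all large $n$ and all $\Lambda_0\in[1,\sqrt n]$. There are a covariance of rank $k\le n/2$ with $\log(\lambda_1/\lambda_k)\le\Lambda_0$, a vector $g$, and a partition of $\{1,\dots,k\}$ into blocks of size $d$, for which $U=\langle g,X\rangle$ gives*
$$\sum_B\varepsilon(B)\ge c_d\sqrt n\,\Lambda_0 .$$

We turn to prediction. Let $U=(\langle g_1,X\rangle,\dots,\langle g_r,X\rangle)$, normalised to have identity covariance. Suppose $Y\perp\!\!\!\perp X\mid U$, and call the law $L_u$ of $Y$ given $U=u$ the *link*. The *condition number* is
$$\kappa=\lambda_1\sum_{b=1}^r\|g_b\|^2\ge1.$$
We observe $X_1,\dots,X_n$ and $Y_1,\dots,Y_{n-1}$, and must predict $Y_n$.

Let $\mathcal R_m^*$ be the least risk of any rule that is a function of $W$ and $Y_1,\dots,Y_m$. The function may be chosen with knowledge of $\Gamma$, the $g_b$ and the link. Such rules include ridge regression, partial least squares, spectrally regularised sliced inverse regression, radial kernel methods and nearest neighbours, however they are tuned.

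Our rule is based on the following working model $Q$ for the responses given $\mathcal W$. Fix a countable family of links $L^\nu$, with noise levels $\sigma_\nu\in(0,1]$ and prior probabilities $\pi_\nu>0$. Partition the ranks into blocks of size $d$, the last having size in $[d,2d)$.

- Independently for each block, draw $\theta'_B=O\binom{A}{0}$. Here $O$ is Haar orthogonal, and $A\in\mathbb Z^{r\times r}$ has independent entries with probabilities proportional to $1/(1+z^2)$, $z\in\mathbb Z$.
- Draw $\nu$ from $\pi$, and add independent $N(0,\sigma_\nu^2)$ noise to the entries of $V\theta'$.
- Use the rows of the result as indices, and generate the responses independently through $L^\nu$.

This is a regression on all the sample components, with a prior that is spherical in each block. The rule draws $N$ uniformly from $\{m,\dots,n-1\}$ and takes the Bayes action under $Q$ for $Y_n$, given $\mathcal W$ and $Y_1,\dots,Y_N$. Denote its risk by $\mathcal R_n$.

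**Theorem 4** *Suppose:*

1. *$X$ is centred Gaussian and $Y\perp\!\!\!\perp X\mid U$, with $U$ as above and $Y$ in a Polish space $\mathcal Y$;*
2. *the loss takes values in $[0,1]$ and is continuous in the action, which ranges over a compact metric space;*
3. *$\max(3,r)\le d\le n$ and $m<n$.*

*Let $\Delta_\nu=\mathbb E\,\mathrm{KL}(L_U\,\|\,L^\nu_{U+\sigma_\nu\epsilon})$, where $\epsilon$ is an independent standard normal vector. Then*
$$\mathcal R_n\le\mathcal R_m^*+\sqrt{\frac{2n\eta_n}{n-m}},$$
*where*
$$\eta_n=\inf_\nu\Big\{\Delta_\nu+\frac{\log(1/\pi_\nu)}n+\frac{C_rb_n}{\sigma_\nu^2}\Big\},\qquad b_n=\frac{\log d}d+\Big(\frac{d^3\log^2(en\kappa)}n\Big)^{1/4}.$$

**Corollary 2** *Fix $r$, a number $\eta\in(0,1)$, a sequence $a_n=o(\sqrt n)$ and a probability measure $\mu_0$ on $\mathcal Y$. Put $m=\lfloor(1-\eta)n\rfloor$. The working model can be chosen, depending only on these, so that for every link with $\mathbb E\,\mathrm{KL}(L_U\|\mu_0)<\infty$,*
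$$\limsup_{n\to\infty}\ \sup\,(\mathcal R_n-\mathcal R_m^*)\le0 .$$
*The supremum is over all $\mathcal H$, $\Gamma$, $g_1,\dots,g_r$ and losses as in Theorem 4 with $\log\kappa\le a_n$.*

When $\mathcal Y$ is finite and $\mu_0$ is uniform, every link qualifies, including noiseless classification. When $\mathcal Y=\mathbb R$ and $\mu_0$ is Cauchy, it is enough that the conditional density be bounded and $\mathbb E\log(1+|Y|)<\infty$. The uniformity is the substance of the corollary, since it covers high-dimensional problems in which consistent prediction is impossible.

## 4 Discussion

For Gaussian predictors, the sphericity assumed in earlier work is a theorem once it is read locally and in the sample basis. Under polynomial decay it holds at most ranks well beyond $\sqrt n$. What nature remains free to choose there is how the strength of the signal varies from block to block. Theorem 4 shows that this can be learned, so no assumption that the signal favours the leading components is needed.

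The results have limits. Theorem 2 bounds a sum over blocks, so it does not in general certify a prescribed block, and we have not optimised its dependence on $d$. Gaussianity is used throughout. The rule in Theorem 4 uses more responses than its competitors, and we give no efficient algorithm for it. The competitors also exclude methods, such as the lasso, that use a preferred basis.

## A Essential Definitions

We write TV for total variation distance and KL for relative entropy. We use the chain rule and convexity of KL, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following three facts.

**Fact 1.** Let $Z$ have $n$ rows and independent standard normal entries, and write $[A]=ZAZ^T$. For $x\ge n$,
$$\mathbb P\big\{\|[A]-(\operatorname{tr}A)I\|>C(\sqrt x\,\|A\|_F+x\|A\|)\big\}\le2e^{-x}.$$
This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to $u^T[A]w$ for $u,w$ in a $1/4$-net of the sphere. It extends to trace class $A$ by truncation.

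**Fact 2** (Halko et al., 2011, Proposition A.3). The least singular value $s$ of an $a\times b$ standard normal matrix, $a\ge b\ge2$, satisfies
$$\mathbb P\Big\{s\le\frac{a-b+1}{e\sqrt a\,x}\Big\}\le x^{-(a-b+1)},\qquad x\ge1.$$

**Fact 3.** Give $SO(d)$, $d\ge3$, the invariant metric in which the generators of coordinate plane rotations are orthonormal. Its Ricci curvature is $\rho=(d-2)/2$. Hence its heat semigroup satisfies $|\nabla P_xf|^2\le\rho/(e^{2\rho x}-1)$ when $|f|\le1$ (Bakry et al., 2014, Theorem 4.7.2). In particular,
$$\int_0^\infty\sup|\nabla P_xf|\,dx\le C/\sqrt d.$$

Finally, the law of the Gaussian sample is invariant under orthogonal transformations of the $n$ observations. So $V$ is Haar distributed and independent of $(l,\theta)$. The positive eigenvalues of $W$ are almost surely simple.

## B Proofs

*Proof (Lemma 1)* Write $W=[\Gamma]=[\Gamma_1]+[\Gamma_2]$, where $\Gamma_1$ keeps the eigenvalues that are at least $\tau$. Then $\operatorname{rank}\Gamma_1\le C_0n$, $\|\Gamma_2\|\le\tau$ and $\|\Gamma_2\|_F^2\le C_0n\tau^2$. Also $0\le\operatorname{tr}\Gamma_2-c\le C_1n\tau$. We claim that, with the stated probability,
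$$\tfrac12([\Gamma_1]+n\tau I)\preceq W-cI\preceq[\Gamma_1]+Cn\tau I. \tag{1}$$
This is trivial if $\tau=0$. Otherwise the upper bound follows from Fact 1.

If $c>0$, then $\operatorname{tr}\Gamma_2-c\ge(C_1-C_0)n\tau$, so Fact 1 gives $[\Gamma_2]-cI\succeq n\tau I$ for large $C_1$. If $c=0$, put $F=\min(\Gamma/\tau,1)$, so that $\operatorname{tr}F^2=C_0n$. For large $C_0$, Fact 1 gives $W\succeq\tau[F^2]\succeq n\tau I$, and also $W\succeq[\Gamma_1]$. This proves (1).

With the same probability, the columns of $Z$ belonging to $\Gamma_1$ form a matrix of norm at most $C\sqrt n$. Let $s_{(i)}$ be the least singular value of the first $i$ columns. The minimax principle and (1) give
$$\tfrac12\lambda_i^+\min(n,s_{(i)}^2)\le t_i\le Cn\lambda_i^+.$$
This proves part 1, and Fact 2 then gives part 2.

For part 3, split $g$ according to $\Gamma_1$ and $\Gamma_2$. The square of the first contribution is at most $\|g\|^2w^T[\Gamma_1]w$. The square of the second is at most $4n\tau\|g\|^2\|w\|^2$, outside an event of probability $e^{-n/C}$. Now use (1). □

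*Proof (Lemma 2)* Write $W=[\Gamma]$ and $\mathbf U=ZE$. Here $Z$ is a finite standard normal matrix, $\Gamma$ is diagonal and may have zero entries, and $E$ has $r$ columns. Put $T=W-cI$. We integrate by parts along a vector field that fixes $W$ and rotates $(\psi_i,\psi_j)$.

*Step 1: an auxiliary field.* We construct $M=M(Z)$ with
$$M\Gamma Z^T=T,\qquad ME=ZE. \tag{2}$$
Let $A_0$ be the orthogonal projection onto the sum of the ranges of $\Gamma_1$ and $E$. Its rank is at most $Cn$. If $\tau=0$, take $M=ZA_0$.

If $\tau>0$, let $F=\min(\Gamma/\tau,1)$ and $G=\min(\tau/\Gamma,1)$, with $G=1$ on the kernel of $\Gamma$. Thus $G\Gamma=\tau F$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $GE$. Set
$$A_1=(I-A_0)\Gamma/\tau,\qquad A_2=F\Pi F,\qquad A_3=F\Pi G,$$
$$P=[A_1]-(c/\tau)I,\qquad K=[A_2],\qquad M=ZA_0+PK^{-1}ZA_3 .$$
Since $A_3\Gamma=\tau A_2$ and $A_3E=0$, (2) holds.

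Note that $A_1=(I-A_0)\Gamma_2/\tau$. Each $A_b$ therefore satisfies $\|A_b\|\le1$ and $\|A_b\|_F^2\le Cn$. Moreover, $|\operatorname{tr}A_1-c/\tau|\le Cn$ and $\operatorname{tr}A_2\ge(C_0-1)n$.

*Step 2: moment bounds.* Call a random matrix $O(x)$ if its operator norm has $L^q$ norm at most $Cx$, for a fixed $q$ large enough for the finitely many uses of Hölder's inequality below. By Fact 1, the matrices $[A_0]$, $P$ and $[A_3]-(\operatorname{tr}A_3)I$ are $O(n)$, while $ZA_b$ and $ZA_b^T$ are $O(\sqrt n)$.

Also $K^{-1}=O(1/n)$. To see this, diagonalise $A_2$ and collect its eigenvalues into $p\ge(\operatorname{tr}A_2-1)/2$ disjoint groups, each with sum in $[1,2]$. Choose one index from each group with probability proportional to its eigenvalue. Each choice gives a white Wishart matrix with $p$ degrees of freedom, and $K$ dominates the average of these matrices. The map $K\mapsto\|K^{-1}\|^q$ is convex and decreasing, so Fact 2 gives the claim when $C_0$ is large. In particular $M=O(\sqrt n)$.

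*Step 3: the divergence.* Let $S$ be a constant matrix of trace zero. The linear maps $Z\mapsto H_1ZH_2$ and $Z\mapsto H_1Z^TH_2$ have divergences $\operatorname{tr}H_1\operatorname{tr}H_2$ and $\operatorname{tr}(H_1H_2^T)$. The product rule therefore gives
$$\langle Z,SM\rangle-\operatorname{div}(SM)=\operatorname{tr}(SJ),$$
where
$$J=[A_0]-[A_1A_3^T]K^{-1}+PK^{-1}\Big\{[A_3]-(\operatorname{tr}A_3)I+\operatorname{tr}(K^{-1}[A_3A_2])I+[A_2A_3^T]K^{-1}\Big\}.$$
When $\tau=0$, simply $J=[A_0]$. In both cases $J(OZ)=OJ(Z)O^T$ for orthogonal $O$, and $J=O(n)$ by Step 2.

The derivative of a bracket in a direction $\Xi$ is $\Xi AZ^T+ZA\Xi^T$. For every bracket above, its norm is at most $\|\Xi\|\,O(\sqrt n)$, uniformly in $\Xi$. Hence $\|\partial_\Xi J\|\le\|\Xi\|\,O(\sqrt n)$. So there is $\omega_0\ge1$ with $\mathbb E\omega_0\le C$ and
$$\|J\|\le n\omega_0,\qquad\|\partial_{SM}J\|\le n\omega_0\|S\|\quad\text{for all }S. \tag{3}$$
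Define $\omega=\mathbb E(\omega_0\mid\mathcal W)$ and $s_i=\mathbb E(v_i^TJv_i\mid\mathcal W)/n$.

The functions $M$ and $J$ are smooth off an algebraic set of codimension at least two. They and their first derivatives have high moments, so Gaussian integration by parts applies to them.

*Step 4: the rotation.* Put $\gamma=(t_i-t_j)/(t_i+t_j)$ and
$$\Omega=v_iv_j^T-v_jv_i^T,\qquad S=\gamma(v_iv_j^T+v_jv_i^T),\qquad D=\Omega Z+SM.$$
By (2),
$$\partial_DW=\Omega W-W\Omega+ST+TS=0,\qquad\partial_D\mathbf U=(\Omega+S)\mathbf U.$$
Thus $\partial_D\theta_i=(1+\gamma)\theta_j$ and $\partial_D\theta_j=-(1-\gamma)\theta_i$, and the other rows are fixed. Equivalently, $\partial_D=\sqrt{1-\gamma^2}\,R_{ij}$ on functions of $\theta$.

Locally, choose $\Omega$ and $S$ as smooth functions of $W$. Then
$$\langle Z,D\rangle-\operatorname{div}D=\operatorname{tr}(SJ)-\varphi,$$
where $\varphi$ comes from differentiating $\Omega$ and $S$. For constant $H$, the derivatives of $W$ along $HZ$ and $HM$ are $HW+WH^T$ and $HT+TH^T$. So $\varphi$ is a function of $W$ alone.

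Integrate by parts against $\chi(W)f(Z)$, where $\chi$ is smooth with small support. Since $\partial_DW=0$, we obtain
$$\mathbb E(\partial_Df\mid\mathcal W)=\mathbb E\big[f\{\operatorname{tr}(SJ)-\varphi\}\mid\mathcal W\big]. \tag{4}$$
The reflection $Z\mapsto(I-2v_iv_i^T)Z$ fixes $W$ and reverses the sign of $\operatorname{tr}(SJ)$. It preserves the law of $Z$, because on each orbit $\{OZ_0\}$ it multiplies the Haar matrix $O$ on the right by a fixed reflection. Hence $\mathbb E\{\operatorname{tr}(SJ)\mid\mathcal W\}=0$, and taking $f=1$ in (4) shows that $\varphi=0$. The first assertion follows, with $\zeta_{ij}=\operatorname{tr}(SJ)/\sqrt{1-\gamma^2}$.

*Step 5: the variance.* Apply (4) to the entries of $J$. We have $\partial_{\Omega Z}J=\Omega J-J\Omega$ and $S\Omega-\Omega S=2\gamma(v_jv_j^T-v_iv_i^T)$. The trace norm of $S$ is $2\gamma$. Using (3),
$$\mathbb E\{\operatorname{tr}(SJ)^2\mid\mathcal W\}=\mathbb E\{\operatorname{tr}(S\,\partial_DJ)\mid\mathcal W\}\le2\gamma n(s_j-s_i)+2\gamma^2n\omega .$$
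With $\delta=\log(t_i/t_j)$ we have $\gamma=\tanh(\delta/2)\le\delta$, so the right side is at most $2\gamma n(h_j-h_i)$. Finally, $2\gamma/(1-\gamma^2)=\sinh\delta$. □

*Proof (Theorem 2)* First let $\Gamma$ have finite rank, and condition on $\mathcal W$ with $t_{k'}>0$. Let $\delta_B$ and $H_B$ be the ranges of $\log t_i$ and $h_i$ over $B$, and put $\hat\Lambda=\log(t_k/t_{k'})$. Both sequences are monotone, so
$$\sum_B\delta_B\le\hat\Lambda,\qquad\sum_BH_B\le h_{k'}-h_k\le\omega(2+\hat\Lambda).$$

Let $f$ be smooth and compactly supported with $|f|\le1$. Let $\bar f$ be its average over the action of $SO(d)$ on $\psi_B$. Then
$$\bar f-f=\int_0^\infty\sum_{i<j\in B}R_{ij}^2P_xf\,dx .$$
Apply Lemma 2 to each function $R_{ij}P_xf$, and then use the Cauchy–Schwarz inequality and Fact 3. If $\delta_B\le1$, this gives
$$|\mathbb E(\bar f-f\mid\mathcal W)|\le\frac C{\sqrt d}\Big(\sum_{i<j\in B}\mathbb E(\zeta_{ij}^2\mid\mathcal W)\Big)^{1/2}\le C\sqrt{dn\,\delta_BH_B}.$$
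At most $\hat\Lambda$ blocks have $\delta_B>1$. By Cauchy–Schwarz again, the conditional total variation distances sum to at most $C\sqrt{dn\omega}\,(1+\hat\Lambda)$.

Take expectations, using Lemma 1 on $\mathcal G$ and the trivial bound $n$ off it. The law of $(l,\theta)$ is invariant under sign changes of rows, so averaging over $SO(d)$ and over $O(d)$ give the same law. This proves the theorem for finite rank.

For infinite rank, project $X$ onto its first $p$ eigenvectors and leave $U$ unchanged. As $p\to\infty$, the constants $\tau$ and $c$ converge to those of $\Gamma$. The limiting $l_i$ are almost surely distinct and different from $c$, so the laws of $(l,\theta)$ and $(l,\theta^B)$ converge weakly. Total variation is lower semicontinuous under weak convergence, which completes the proof. □

From now on, put $\delta_B=\infty$ if $t_i\le0$ for some $i\in B$. Since $d\le\sqrt{dn}$, Lemma 1 gives
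$$\sum_{B\in\mathcal B}\mathbb E\min(1,d\delta_B)\le C\sqrt{dn}\,\Lambda(k,k'). \tag{5}$$

*Proof (Corollary 1)* Almost surely $\theta_i\ne0$ for $i\le k'$. For finite rank, the contrary event lies in a proper algebraic set of matrices $Z$. For infinite rank, $W$ has a density given $\mathbf U$.

Take $e_B=\varepsilon(B)+\mathbb E\min(1,d\delta_B)$, whose sum is bounded by Theorem 2 and (5). We have $\xi_B=A\psi_B$ with $A$ diagonal and determined by $l$. Because $c\ge0$, the logarithms of the diagonal entries of $A$ have range at most $\delta_B$.

If $x$ is uniform on the sphere, then $Ax/\|Ax\|$ has density $(\det A)^{-1}\|A^{-1}y\|^{-d}\ge e^{-d\delta_B}$ with respect to the uniform law. This proves part 1.

For part 2, randomise both blocks, at a total variation cost of $\varepsilon(B)+\varepsilon(B')$. Up to factors between $e^{-\delta_B-\delta_{B'}}$ and $e^{\delta_B+\delta_{B'}}$, we then have
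$$\xi_i/\xi_j=\varrho\,x/x',\qquad\|\xi_B\|/\|\xi_{B'}\|=\varrho.$$
Here $\varrho$ depends only on $l$, $\|\psi_B\|$ and $\|\psi_{B'}\|$. The variables $x,x'$ are coordinates of two independent uniform unit vectors, independent of those quantities.

The law of $\sqrt d\,x$ is within $C/d$ of standard normal in total variation (Diaconis and Freedman, 1987). So $x/x'$ is within $C/d$ of standard Cauchy. The result follows because $z\mapsto\arctan e^z$ is Lipschitz. □

*Proof (Theorem 3)* We first find a spectrum whose sample eigenvalues are well separated. The method is spectral averaging, as used for random Schrödinger operators (see Combes et al., 2009).

Put $\beta=10^{-6}/d$ and $\delta=a/\sqrt n$, with $a\ge1$ to be chosen depending on $d$. Let $k$ be the largest multiple of $d$ with $2k\delta\le\beta\Lambda_0$. Take $\Gamma=\operatorname{diag}(e^{\alpha_1},\dots,e^{\alpha_k})$, with coordinate vectors $\phi_j$ and with the $\alpha_j$ independent and uniform on $[0,\Lambda_0]$. Write $x_i=\log l_i$ and $\mathrm{gap}_i=\min_{b\ne i}|x_b-x_i|$, for $i,b\le k$.

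First-order perturbation gives $\partial x_i/\partial\alpha_j=\langle\phi_j,\hat\phi_i\rangle^2$. As $\alpha_j$ alone varies, interlacing shows that the $x_i$ increase through disjoint intervals. These are separated by the logarithms of the $k-1$ positive eigenvalues obtained by deleting coordinate $j$. If $\mathrm{gap}_i\le\delta$, then $x_i$ is within $\delta$ of a separating point. Hence
$$\int\sum_i\langle\phi_j,\hat\phi_i\rangle^2\,1\{\mathrm{gap}_i\le\delta\}\,d\alpha_j\le2k\delta .$$
Summing over $j$ gives $\mathbb E\,\#\{i:\mathrm{gap}_i\le\delta\}\le2k^2\delta/\Lambda_0\le\beta k$. Fix $\alpha$ for which the expected count is at most $\beta k$.

Let $G_i=\chi(\mathrm{gap}_i/\delta)\hat\phi_i\hat\phi_i^T$, where $\chi$ rises linearly from $0$ at $1/2$ to $1$ at $1$ and is constant elsewhere. Let $s$ be the least singular value of the $n\times k$ matrix $Z$. Since $\hat\phi_i^T\Gamma\hat\phi_i\le l_i/s^2$, perturbation in $Z$ gives
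$$\|\nabla x_i\|_F\le\frac2s,\qquad\|\nabla\hat\phi_i\|_F^2\le\frac4{s^2}\sum_{b\ne i}\frac{l_bl_i}{(l_b-l_i)^2}\le\frac4{s^2}\sum_{b\ne i}\frac1{(x_b-x_i)^2}.$$
For each $b$, the points $x_i$ with $i\ne b$ and $\mathrm{gap}_i\ge\delta/2$ are $\delta/2$-separated from each other and from $x_b$. Therefore $\sum_i\|\nabla G_i\|_F^2\le Ck/(s\delta)^2$. The Gaussian Poincaré inequality and Fact 2 give, for large $a$,
$$\sum_i\mathbb E\|G_i-\mathbb EG_i\|_F^2\le Ck/a^2\le\beta k.$$
It follows that $\sum_i\|\mathbb EG_i\|_F^2\ge(1-2\beta)k$.

By sign symmetry, $\mathbb EG_i$ is diagonal, with nonnegative entries summing to at most one. Its largest entry, in position $j(i)$ say, is thus at least $\|\mathbb EG_i\|_F^2$. So
$$\sum_i\mathbb E\{1-\langle\phi_{j(i)},\hat\phi_i\rangle^2\}\le2\beta k. \tag{6}$$

Let $I$ consist of the first rank of each block, and let $g=\sum_{i\in I}\epsilon_i\phi_{j(i)}$ with independent random signs. The vector $(\langle g,\hat\phi_b\rangle)_b$ has a main term $\epsilon_i\langle\phi_{j(i)},\hat\phi_i\rangle$ at each $i\in I$, plus a remainder. By (6), the remainder has mean squared norm at most $2\beta k$. Fix signs for which this remains true.

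By Markov's inequality, an expected fraction of at least $0.9$ of the blocks have squared main term at least $1/2$ and remainder of norm at most $0.01$. In these blocks the first coordinate is, in modulus, at least $0.99$ times the norm. For a uniform direction this event has probability at most $0.01$. Here $c=0$ and $\psi_i=\langle g,\hat\phi_i\rangle$, so $\sum_B\varepsilon(B)\ge k/(2d)\ge c_d\sqrt n\,\Lambda_0$. □

*Proof (Theorem 4)* Let $Q_B$ be the prior of $\theta'_B$, and let $w(A)$ be the prior probability of an integer matrix $A$. Note that $\log\{1/w(A)\}\le C_r\log(2+\|A\|_F)$. Under the true model, we construct $\theta'$ from $(l,\theta)$ and independent randomisation so that
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(\theta'\mid l)\,\Big\|\,\bigotimes_BQ_B\Big)+\mathbb E\|\theta-\theta'\|_F^2\le C_r\,nb_n. \tag{7}$$

*Step 1: trailing ranks.* Let $k'$ be the largest $i\le n$ with $\lambda_i^+\ge\lambda_1/(n\kappa)$. Then $\Lambda(1,k')\le2\log(en\kappa)$. If $k'<n$, parts 1 and 3 of Lemma 1, applied to each $g_b$, give
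$$\sum_{i>k'}\|\theta_i\|^2\le Cn\lambda^+_{k'+1}\sum_b\|g_b\|^2\le C$$
outside an exponentially unlikely event. As $\|\theta\|_F^2$ is $\chi^2_{nr}$, the expectation of this sum is at most $C_r$. On blocks lying wholly beyond $k'$, put $\theta'_B=0$. Each costs at most $C_r$ in relative entropy.

*Step 2: accepted blocks.* Let $B\subset\{1,\dots,k'\}$ have size $d$. Let $\mathcal F_B$ be generated by $l$, the rows of $\theta$ in earlier blocks, and $R=(\psi_B^T\psi_B)^{1/2}$. Let $\mu$ be the law of $\psi_B$ given $\mathcal F_B$, and let $\bar\mu$ be the law of $O\binom R0$ with $O$ Haar. Then $\mathbb E\,\mathrm{TV}(\mu,\bar\mu)\le\varepsilon(B)$.

If $\delta_B\le1/d$, accept $B$ with probability $\{d(\mu\wedge\bar\mu)/d\mu\}(\psi_B)$. On acceptance, choose $O$ uniformly among the orthogonal matrices with $\psi_B=O\binom R0$. Put $\theta'_B=O\binom A0$, where $A$ is the entrywise rounding of $(\min_{i\in B}t_i)^{1/2}R$. Then
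$$\|\theta_B-\theta'_B\|_F\le\|\theta_B\|_F/d+r.$$
Given $\mathcal F_B$, the law of $\theta'_B$ restricted to acceptance is at most $Q_B/w(A)$.

*Step 3: rejected blocks.* Call all remaining blocks rejected, and let $N_0$ be their number. At most two blocks are covered by neither of the previous steps. So Theorem 2 and (5) give
$$\mathbb EN_0\le C\sqrt{dn}\,\log(en\kappa).$$
On a rejected block, draw $\theta'_B$ from $Q_B$ conditioned on the Frobenius ball of radius $r+\sqrt d$ about $\theta_B$.

By a volume bound, the orthogonal orbit of $\theta_B$ is covered by $(1+2\|\theta_B\|_F/\sqrt d)^{2dr}$ balls of radius $\sqrt d$ centred on the orbit. These all have the same invariant measure. Rounding $(\theta_B^T\theta_B)^{1/2}$ therefore shows that
$$\log\frac1{Q_B(\text{ball})}\le C_r\big\{\log(2+\|\theta_B\|_F)+\sqrt d\,\|\theta_B\|_F\big\}.$$

*Step 4: summation.* Earlier blocks of $\theta'$ depend only on $l$, earlier blocks of $\theta$ and independent randomisation. We may therefore use the chain rule and, by convexity, condition the term for $B$ on $\mathcal F_B$ and on acceptance or rejection. In the rejected case we condition on $\theta_B$ as well. Conditioning on acceptance, of probability $p$, adds $p\log(1/p)\le1$. Thus the left side of (7) is at most
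$$C_r\,\mathbb E\sum_B\Big\{\log(2+\|\theta_B\|_F)+\frac{\|\theta_B\|_F^2}{d^2}+1\{B\text{ rejected}\}\big(d+\sqrt d\,\|\theta_B\|_F\big)\Big\}.$$
We have $\mathbb E\|\theta\|_F^2=nr$ and $dN_0\le n$. By the Jensen and Cauchy–Schwarz inequalities, the display is at most
$$C_r\big\{(n/d)\log d+(nd\,\mathbb EN_0)^{1/2}\big\}.$$
This proves (7).

*Step 5: the responses.* Fix $\nu$, and let $\tilde{\mathbf U}$ be $\mathbf U$ with independent $N(0,\sigma_\nu^2)$ noise added. Given $\mathcal W$, compare the true law of $(\theta',\tilde{\mathbf U},Y_1,\dots,Y_n)$ with the corresponding law in the working model with index $\nu$. Recall that $V$ is independent of $(l,\theta,\theta')$.

The chain rule gives three terms. The first is the relative entropy in (7). Conditioning further on $\mathbf U$ bounds the second by $\mathbb E\|\theta-\theta'\|_F^2/(2\sigma_\nu^2)$. The same conditioning, with $Y\perp\!\!\!\perp X\mid U$, bounds the third by $n\Delta_\nu$. Mixing over $\nu$ adds at most $\log(1/\pi_\nu)$. So the expected relative entropy between the true and working laws of the responses, given $\mathcal W$, is at most $n\eta_n$.

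*Step 6: prediction.* We convert this cumulative bound into a risk bound as in Yang and Barron (1999). Competing with an oracle restricted by symmetry is an idea we take from Orlitsky and Suresh (2015).

Let $p_a$ and $q_a$ be the true and working laws of $Y_n$ given $\mathcal W,Y_1,\dots,Y_a$. Both models respect permutations of the observations, so the chain rule gives
$$\sum_{a=0}^{n-1}\mathbb E\,\mathrm{KL}(p_a\|q_a)\le n\eta_n.$$
Hence $\mathbb E\,\mathrm{KL}(p_N\|q_N)\le n\eta_n/(n-m)$.

Since $N\ge m$, the Bayes action for $p_N$ has risk at most $\mathcal R_m^*$. Using $q_N$ in its place adds at most $2\,\mathbb E\,\mathrm{TV}(p_N,q_N)$. Pinsker's inequality completes the proof. □

*Proof (Corollary 2)* Take a countable family of bounded continuous functions on $\mathbb R^r\times\mathcal Y$ that is dense in $L^1(N(0,I_r)\otimes\mu_0)$. Clip each to $[1/j,j]$ for every integer $j\ge1$, and normalise it to a $\mu_0$-density in $y$. Pair each resulting link with each noise level $1,1/2,1/3,\dots$.

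Let $f(u,y)$ be the density of the true link. Its clipped and normalised version has mean relative entropy from the true link at most
$$\int_{\{f>j\}}f\log f+\log(1+1/j),$$
which tends to zero. For fixed $j$, approximate the clipped function by members of the family, and then let the noise level tend to zero. The logarithms of these working densities are uniformly bounded, so dominated convergence gives $\inf_\nu\Delta_\nu=0$.

Choose $d=d_n\to\infty$ so slowly that $d_n^3(a_n+\log n)^2/n\to0$. Then $b_n\to0$ uniformly over the stated class. Since $\Delta_\nu$ depends only on the link, $\eta_n\to0$ uniformly as well, and Theorem 4 applies. □
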